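# Sharp Tail Bounds for Manifold Identification in Regularized Dual Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized dual averaging (RDA) produces iterates that share the structure of the solution, such as its support or rank. Lee and Wright showed that iterate $t$ misses the optimal manifold with probability $O(t^{-1/4})$, for $t$ in a set of density one. For the same algorithm, and under weaker assumptions, we prove that the probability of *any* miss after iteration $t$ is at most $\exp(-(2-o(1))\gamma\Delta\sqrt t/\sigma^2)$. Here $\gamma\sqrt t$ is the damping parameter, $\sigma$ is the noise level, and $\Delta$ is an explicit gap in the objective. For $\ell_1$ regularization, neither the order $\sqrt t$ nor the constant can be improved. Some errors are much rarer: spurious nonzeros, and all misses under a strongly convex regularizer, have probability at most $e^{-ct}$. For a broad class of regularizers, one extra proximal step identifies the optimal manifold at this exponential rate, whose order is the best possible.

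**Keywords:** dual averaging, manifold identification, partial smoothness, last iterate, large deviations.

## 1. Introduction

A nonsmooth regularizer places the solution of a learning problem on a manifold of low dimension. An online method that finds this manifold can store its iterates cheaply and pass them to a faster local method. To rely on this, one needs to know how likely the method is to leave the manifold again. We determine this probability on the logarithmic scale for the RDA method of Nesterov (2009) and Xiao (2010).

### 1.1 Setting and Main Results

The problem is

$$\min_{w\in\mathbb R^n}\ \phi(w):=f(w)+\Psi(w),\qquad f(w):=\mathbb E\,F(w;\xi). \tag{1}$$

Here $\Psi$ is closed, proper and convex with closed domain, and $f$ is convex on $\operatorname{dom}\Psi$ and continuously differentiable near it. The prox-function $h$ is closed, finite and 1-strongly convex on $\operatorname{dom}\Psi$. The starting point $w_1$ minimizes both $h$ and $\Psi$, and $h(w_1)=0$. From i.i.d. samples $\xi_1,\xi_2,\dots$, RDA computes

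$$g_t=\nabla F(w_t;\xi_t),\qquad \bar g_t=\frac1t\sum_{j=1}^tg_j,\qquad w_{t+1}=\arg\min_w\Big\{\langle\bar g_t,w\rangle+\Psi(w)+\frac{\beta_t}{t}h(w)\Big\}. \tag{2}$$

Unless stated otherwise, $\beta_t=\gamma t^p$ with $\gamma>0$ and $0<p<1$. The standard choice is $p=1/2$.

Let $\mathcal M$ be the optimal manifold. The main theorem of Lee and Wright (2012, Theorem 16) gives $\mathbb P(w_j\notin\mathcal M)=O(j^{-1/4})$ for $p=1/2$ and $j$ in a set of density one. For strongly convex $\Psi$ and $\beta_t\equiv0$, their Theorem 17 gives $O(\sqrt{\ln j/j})$. Neither bound is summable, so neither shows that the time of the last miss,

$$\tau:=\sup\{j:\ w_j\notin\mathcal M\},$$

is finite. We prove the following.

- **General case (Theorem 11).** There is an explicit *barrier* $\Delta>0$ such that $\mathbb P(\tau>t)\le\exp(-2d\beta_t/\sigma^2)$ for every $d<\Delta$ and all large $t$. Quadratic growth and Lipschitz gradients are not needed.
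- **Exponential case (Theorem 12).** We have $\mathbb P(\tau>t)\le e^{-ct}$ for strongly convex $\Psi$. The same bound holds for spurious nonzeros under the $\ell_1$ norm and for excess rank under the nuclear norm.
- **Sharpness (Theorem 13, Proposition 14).** For $\ell_1$ regularization, $\Delta$ cannot be replaced by any larger number. The order $\beta_t$ is exact for $\ell_1$-regularized logistic regression.
- **An enhanced output (Theorem 15).** One additional proximal step attains $e^{-ct}$ on the full manifold whenever $\Psi$ is a norm, is strongly convex, or has bounded domain.

### 1.2 Earlier Work on Identification

Partial smoothness is due to Lewis (2003), and the deterministic identification criterion to Hare and Lewis (2004). Our barrier is a quantitative form of the identifiability studied by Drusvyatskiy and Lewis (2014).

Duchi and Ruan (2021) proved almost sure finite identification of active constraints for a reweighted variant of dual averaging. Huang and Lee (2022) treated a momentum variant whose iterates are assumed to converge. Qiu, Jiang and Milzarek (2023) obtained almost sure identification for a normal-map method on nonconvex problems. These identification results are qualitative. Those of Duchi and Ruan and of Qiu et al. need only second moments of the noise, whereas we keep the bounded gradients of Lee and Wright. Variance-reduced methods for finite sums were analyzed by Poon, Liang and Schönlieb (2018).

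On the quantitative side, Sun et al. (2019) gave identification bounds for RDA that hold in expectation. The closest work is that of Dai et al. (2023). For strongly convex $f$ and group-$\ell_1$ regularizers, they construct a different method all of whose late iterates have the correct support with high probability, with logarithmic dependence on the confidence level. That method uses two gradients per sample, and its analysis sets the parameters from the modulus of convexity. Their Remark 6 points out that the known estimates yield no such guarantee for RDA. Theorems 11 and 12 supply it. For batch sample average approximation at a sharp minimum, exponential rates go back to Shapiro and Homem-de-Mello (2000).

### 1.3 Related Techniques in Stochastic Approximation

We control the last iterate with the moving reference point of Zamani and Glineur (2023), which Liu and Zhou (2024) extended to stochastic mirror descent. For steps of order $1/\sqrt t$, the bounds of Liu and Zhou and of Harvey et al. (2019) multiply the logarithm of the confidence level by $\ln t$. We choose the weights so that this factor disappears and the exact constant survives. As in those papers, the variance of a martingale is absorbed by the quantity being bounded.

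The exponent $2\Delta\beta_t/\sigma^2$ is the one suggested by the theory of Freidlin and Wentzell (1984) for a gradient diffusion, and our lower bound uses their time-reversed gradient flow. See Dupuis and Kushner (1989) and Azizian et al. (2024) for large deviations of stochastic approximation. Appendix A uses the projection argument of Blackwell (1956).

### 1.4 Notation

Norms are Euclidean. The minimizer of (1) is $w^*$, and we normalize $\phi(w^*)=0$. We write

$$g^*:=\nabla f(w^*),\qquad r_j:=\|w_j-w^*\|,\qquad e_j:=g_j-\nabla f(w_j),\qquad \bar e_t:=\frac1t\sum_{j\le t}e_j,$$

$$q:=\frac1{2-p},\qquad \Gamma_t:=t^p+t^{1-p}.$$

Note that $p<q<1$ and $\Gamma_t=o(t)$. A sequence $x_j$ is *predictable* if $x_j$ is determined by $\xi_1,\dots,\xi_{j-1}$. The positive constants $c$ and $C$ may change from line to line and never depend on $t$. Numbered results of Lee and Wright refer to the preprint version of their paper.

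## 2. Assumptions and Preliminary Results

### 2.1 Gradients and Noise

**Assumption 1.** *The minimizer $w^*$ exists and is unique. For all $w\in\operatorname{dom}\Psi$, we have $\mathbb E\nabla F(w;\xi)=\nabla f(w)$ and $\|\nabla F(w;\xi)\|\le G$. There is $\eta>0$ such that, for every $t\ge1$,*

$$\operatorname{dist}(-\bar g_t,\partial\Psi(w_{t+1}))\le\eta\,\frac{\beta_t}{t}\|w_{t+1}-w_1\|. \tag{3}$$

Condition (3) follows from the optimality condition of (2) and the bound on $\partial h$ imposed by Lee and Wright (their (49) and (45)). It holds with $\eta=1$ when $h=\frac12\|\cdot-w_1\|^2$.

Fix $\sigma>0$ such that

$$\mathbb E\exp\langle x,\nabla F(w;\xi)-\nabla f(w)\rangle\le\exp(\sigma^2\|x\|^2/2)\qquad(x\in\mathbb R^n,\ w\in\operatorname{dom}\Psi). \tag{4}$$

This is not an extra assumption, since $\sigma=G$ is admissible by Hoeffding's lemma.

**Lemma 1.** *For predictable $x_j$ and $\theta,y>0$,*

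$$\mathbb P\Big(\sum_{j\le t}\langle e_j,x_j\rangle\ge\frac{\theta\sigma^2}2\sum_{j\le t}\|x_j\|^2+y\Big)\le e^{-\theta y}.$$

**Proof.** By (4) and successive conditioning, $\exp\sum_{j\le t}(\theta\langle e_j,x_j\rangle-\theta^2\sigma^2\|x_j\|^2/2)$ has mean at most one. Apply Markov's inequality. ∎

Pinelis (1994, Theorem 3.5) shows that a sum of $t$ martingale differences in a Hilbert space, each of norm at most $b$, has norm at least $y$ with probability at most $2\exp(-y^2/(2tb^2))$. Hence

$$\mathbb P(\|\bar e_t\|\ge y)\le2\exp(-ty^2/(8G^2)). \tag{5}$$

### 2.2 Growth of the Objective

The function $\phi$ is closed and has a unique minimizer, so it is bounded away from zero on each sphere around $w^*$. By convexity, for each $r>0$ there is $\kappa_r>0$ with

$$\phi(w)\ge\kappa_r\|w-w^*\|\quad\text{whenever }\|w-w^*\|\ge r. \tag{6}$$

Consequently, for all $\epsilon,\rho>0$ there is $C$ such that, on $\operatorname{dom}\Psi$,

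$$\min(\|w-w^*\|,\rho)^2\le\epsilon+C\phi(w), \tag{7}$$

$$\|\nabla f(w)-g^*\|\le\epsilon+C\min(\|w-w^*\|,1). \tag{8}$$

For (7), take $r=\sqrt\epsilon$ in (6). For (8), use the continuity and boundedness of $\nabla f$.

The following condition is assumed by Lee and Wright. We use it only to make some constants explicit.

**Condition (Q).** *The gradient $\nabla f$ is $L$-Lipschitz, and there are $\mu,\bar r>0$ such that $\phi(w)\ge\mu\|w-w^*\|^2$ for $\|w-w^*\|\le\bar r$.*

Under (Q), both (7) and (8) hold with $\epsilon=0$.

### 2.3 Partial Smoothness and the Barrier

A closed convex function $\varphi$ is *partly smooth* at $w^*$ relative to $\mathcal M\ni w^*$ if the following hold. Near $w^*$, the set $\mathcal M$ is a $C^2$ manifold on which $\varphi$ is $C^2$ and subdifferentiable. The affine span of $\partial\varphi(w^*)$ is a translate of the normal space. The restriction of $\partial\varphi$ to $\mathcal M$ is continuous at $w^*$.

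**Assumption 2.** *Either $\phi$ or $\Psi$ is partly smooth at $w^*$ relative to $\mathcal M$, and $-g^*\in\operatorname{ri}\partial\Psi(w^*)$.*

**Theorem 2** (Hare and Lewis, 2004, Theorem 5.3, in the form of Lee and Wright, Theorem 15). *Let $\varphi$ be closed, convex and partly smooth at $w^*$ relative to $\mathcal M$, with $0\in\operatorname{ri}\partial\varphi(w^*)$. There is $\bar\epsilon>0$ such that $\|w-w^*\|<\bar\epsilon$ and $\operatorname{dist}(0,\partial\varphi(w))<\bar\epsilon$ imply $w\in\mathcal M$.*

The next definition applies to any Borel set $\mathcal M$, with the convention $\inf\emptyset=\infty$.

**Definition 3 (Margin and Barrier).** *Let $\operatorname{res}(w):=\operatorname{dist}(-g^*,\partial\Psi(w))$. The margin at level $d\in(0,\infty]$ and the barrier are*

$$\delta(d):=\inf\{\operatorname{res}(w):\ w\notin\mathcal M,\ \phi(w)\le d\},\qquad\Delta:=\sup\big(\{0\}\cup\{d:\ \delta(d)>0\}\big).$$

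Thus $\Delta$ is the lowest level of the objective at which an arbitrarily accurate dual average may fail to force $w\in\mathcal M$.

**Proposition 4.** *Under Assumptions 1 and 2, there is $\epsilon_0>0$ such that*

$$\|w-w^*\|<\epsilon_0\ \text{ and }\ \operatorname{res}(w)<\epsilon_0\quad\Longrightarrow\quad w\in\mathcal M, \tag{9}$$

*and $\Delta>0$. If $\Psi$ is strongly convex, then $\delta(\infty)>0$. If $\phi$ is partly smooth and (Q) holds, then $\Delta\ge\mu\min\{\bar r,\bar\epsilon/\max(1,L)\}^2$.*

**Proof.** Apply Theorem 2 to $\varphi=\phi$ or to $\varphi=\Psi+\langle g^*,\cdot\rangle$. In both cases

$$\operatorname{dist}(0,\partial\varphi(w))\le\operatorname{res}(w)+\|\nabla f(w)-g^*\|,$$

so continuity of $\nabla f$ gives (9). By (6), for small $d$ the set $\{\phi\le d\}$ lies in the open ball of radius $\epsilon_0$ around $w^*$. Then $\delta(d)\ge\epsilon_0$.

If $\Psi$ has modulus $\nu>0$, then $\nu\|w-w^*\|\le\operatorname{res}(w)$, so $\delta(\infty)\ge\epsilon_0\min(1,\nu)$.

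Finally, let $d$ be smaller than the stated bound. By (Q) and convexity, $\phi(w)\le d$ implies $\|w-w^*\|\le\sqrt{d/\mu}<\bar\epsilon$. If also $w\notin\mathcal M$, then $\operatorname{res}(w)\ge\bar\epsilon-L\sqrt{d/\mu}>0$. ∎

**The $\ell_1$ norm.** Let $\Psi=\lambda\|\cdot\|_1$, and let $S\ne\emptyset$ be the support of $w^*$. Nondegeneracy means that $\delta_0:=\min_{i\notin S}(\lambda-|g_i^*|)>0$. The sets

$$\mathcal M_0:=\{w:\ [w]_i=0\text{ for }i\notin S\},\qquad\mathcal M_\pm:=\{w:\ \operatorname{sign}w=\operatorname{sign}w^*\}$$

agree near $w^*$, and both satisfy Assumption 2. For $\mathcal M_0$ we have $\delta(\infty)\ge\delta_0$.

For $\mathcal M_\pm$, the residual vanishes on the closure of $\mathcal M_\pm$ and is at least $\min(\delta_0,2\lambda)$ elsewhere. Hence $\Delta$ is the minimum of $\phi$ over the relative boundary of $\mathcal M_\pm$. Any segment from $w^*$ to a point of $\mathcal M_0\setminus\mathcal M_\pm$ meets this boundary, so convexity gives

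$$\Delta=\min_{i\in S}\ \min\{\phi(w):\ w\in\mathcal M_0,\ [w]_i=0\}. \tag{10}$$

This is the cost of deleting the least useful selected feature and refitting the others.

**The nuclear norm.** Let $\Psi=\lambda\|\cdot\|_*$, let $w^*$ have rank $k$, and let $\mathcal M$ consist of the matrices of rank at most $k$. Nondegeneracy means that the singular value $s_{k+1}(g^*)$ is less than $\lambda$. At a matrix of higher rank, every subgradient has $s_{k+1}=\lambda$. Weyl's inequality gives $\delta(\infty)\ge\lambda-s_{k+1}(g^*)>0$.

### 2.4 A Further Assumption on the Regularizer

Assumptions 1 and 2 follow from the hypotheses of Lee and Wright's Theorem 16, and they suffice for our main theorem. The bounds of the form $e^{-ct}$ use one more assumption, which holds in the setting of their Theorem 17.

**Assumption 3.** *One of the following holds.*

*(a) $\Psi(w)/\|w\|\to\infty$ as $\|w\|\to\infty$. This includes bounded domains and strongly convex $\Psi$. For strongly convex $\Psi$ we also allow $\beta_t\equiv0$, and then set $\Gamma_t:=1+\ln t$.*

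*(b) $\Psi$ is positively homogeneous (a norm or seminorm, for example) and $h=\frac12\|\cdot\|^2$.*

## 3. Analysis of the RDA Iterates

Assumption 1 is in force from here on.

### 3.1 Basic Inequalities

Set $\beta_0:=\beta_1$ and $b_t:=\beta_t-\beta_{t-1}\ge0$. For $t\ge2$, the sequence $b_t$ decreases to zero. On $\operatorname{dom}\Psi$, define

$$\ell_t:=\langle g_t,\cdot\rangle+\Psi+b_th,\qquad Q_t:=\beta_0h+\sum_{j\le t}\ell_j,\qquad V_t:=Q_t-Q_t(w_{t+1}),\qquad\phi_t:=\phi+b_th\ge0.$$

For $t\ge0$, the function $Q_t$ is $\beta_t$-strongly convex and is minimized at $w_{t+1}$. Therefore

$$V_t(v)\ge\frac{\beta_t}2\|v-w_{t+1}\|^2. \tag{11}$$

**Lemma 5.** *For $t\ge1$ and $v\in\operatorname{dom}\Psi$, we have $\|w_{t+1}-w_1\|\le2Gt/\beta_t$ and*

$$V_t(v)+\phi_t(w_{t+1})\le V_{t-1}(v)+\phi_t(v)+\langle e_t,v-w_t\rangle+\frac{2G^2}{\beta_{t-1}}. \tag{12}$$

**Proof.** Since $w_1$ minimizes $\Psi$ and $h$, we have $V_t(w_1)\le Gt\|w_{t+1}-w_1\|$. With (11), this gives the first claim.

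For the second, let $m=\|w_{t+1}-w_t\|$. By the definitions and (11),

$$V_t(v)-V_{t-1}(v)=\ell_t(v)-\ell_t(w_{t+1})-V_{t-1}(w_{t+1})\le\ell_t(v)-\ell_t(w_{t+1})-\frac{\beta_{t-1}}2m^2.$$

As $f$ is convex and $G$-Lipschitz,

$$\langle g_t,v-w_{t+1}\rangle\le f(v)-f(w_t)+\langle e_t,v-w_t\rangle+Gm\le f(v)-f(w_{t+1})+\langle e_t,v-w_t\rangle+2Gm.$$

It remains to use $2Gm-\beta_{t-1}m^2/2\le2G^2/\beta_{t-1}$. ∎

### 3.2 Bounds on the Accumulated Errors

We measure the errors up to time $t$ by

$$Y_t:=V_t(w^*)+\sum_{j\le t}\phi_j(w_{j+1}),\qquad R_t:=\sum_{j\le t}\min(r_j,1)^2+\beta_t\|w_{t+1}-w_1\|.$$

The next lemma shows that linear growth of either quantity is negligible on the scale $e^{-\beta_t}$, even on unbounded domains.

**Lemma 6.** *For each $\epsilon>0$ there is $c>0$ such that, for all large $t$, both $\mathbb P(Y_t>\epsilon t)$ and $\mathbb P(R_t>\epsilon t)$ are at most $\exp(-ct^q)$.*

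**Proof.** We may take $\epsilon\le1$. Summing (12) with $v=w^*$ gives

$$Y_k\le C\Gamma_k+\sum_{j\le k}\langle e_j,w^*-w_j\rangle\qquad(k\ge1). \tag{13}$$

Let $T$ be the first $k\ge0$ with $Y_k>\epsilon t$. For large $t$ we have $T\ge1$. The sequence $x_j:=(w^*-w_j)\mathbf 1\{j\le T\}$ is predictable.

Suppose $2\le j\le\min(T,t)$, so that $Y_{j-1}\le t$. If $j-1\ge t^q$, then (11) gives $r_j\le\sqrt{2t/\beta_{j-1}}\le Ct^{(1-pq)/2}$. Otherwise, Lemma 5 gives $r_j\le Ct^{q(1-p)}$. Both exponents equal $1-q$. By (6) with $r=1$, it follows that $r_j^2\le1+Ct^{1-q}\phi(w_j)$. Hence

$$\sum_{j\le t}\|x_j\|^2\le r_1^2+t+Ct^{1-q}\,Y_{\min(T,t)-1}\le C_1t^{2-q}.$$

If $T\le t$ and $t$ is large, (13) at $k=T$ shows that $\sum_{j\le t}\langle e_j,x_j\rangle\ge\epsilon t/2$. Lemma 1 with $\theta=\epsilon t^{q-1}/(2\sigma^2C_1)$ and $y=\epsilon t/4$ then yields

$$\mathbb P(Y_t>\epsilon t)\le\mathbb P(T\le t)\le\exp(-\epsilon^2t^q/(8\sigma^2C_1)).$$

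By (7) and (11), we have $R_t\le1+\epsilon t/2+CY_t+\beta_tr_1+\sqrt{2\beta_tY_t}$. Since $\beta_t=o(t)$, the claim for $R_t$ follows from the claim for $Y_t$ with a smaller $\epsilon$. ∎

**Lemma 7.** *Under Assumption 3, for each $\epsilon>0$ there is $C$ such that*

$$\mathbb P\big(R_t>\epsilon t+C(\Gamma_t+y)\big)\le2e^{-y}\qquad(t\ge1,\ y>0).$$

*If (Q) holds, we may take $\epsilon=0$.*

**Proof.** See Appendix A. ∎

### 3.3 The Last Iterate

The following inequality is the source of the sharp constant.

**Theorem 8.** *Let $2\le s<t$, $\zeta\in(0,1)$ and $y>0$. With probability at least $1-\exp(-(2-\zeta)\beta_sy/\sigma^2)$,*

$$\phi(w_{t+1})\le y+b_sh(w^*)+\frac{Y_s}{\zeta(t-s)}+\frac{2G^2}{\beta_s}\Big(1+\frac{\ln t}\zeta\Big).$$

**Proof.** Put $v_s=w^*$ and $A_s=b_sh(w^*)$. For $s<j\le t+1$, define

$$\alpha_j=\frac1{1+\zeta(t+1-j)},\qquad v_j=(1-\alpha_j)v_{j-1}+\alpha_jw_j,\qquad A_j=(1-\alpha_j)A_{j-1}+\alpha_j\phi_{j-1}(w_j).$$

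Since $\phi_j\le\phi_{j-1}$ and $\phi_{j-1}$ is convex, induction gives $\phi_j(v_j)\le A_j$.

Consider the potential $U_j:=A_{j+1}+\alpha_{j+1}V_j(v_j)$ for $s\le j\le t$. As $\alpha_{t+1}=1$, its end values satisfy

$$U_t\ge\phi(w_{t+1}),\qquad U_s\le b_sh(w^*)+\alpha_{s+1}Y_s\le b_sh(w^*)+\frac{Y_s}{\zeta(t-s)}. \tag{14}$$

Fix $s<j\le t$. Using (12) at $v=v_j$ and $\phi_j(v_j)\le A_j$, we obtain

$$\begin{aligned}U_j&=A_j+\alpha_{j+1}\big[\phi_j(w_{j+1})+V_j(v_j)-A_j\big]\\&\le A_j+\alpha_{j+1}\big[V_{j-1}(v_j)+\langle e_j,v_j-w_j\rangle+2G^2/\beta_s\big].\end{aligned}$$

Let $z_j=v_{j-1}-w_j$, so that $v_j-w_j=(1-\alpha_j)z_j$. The function $V_{j-1}$ is $\beta_s$-strongly convex and vanishes at $w_j$. Thus

$$V_{j-1}(v_j)\le(1-\alpha_j)\Big[V_{j-1}(v_{j-1})-\frac{\beta_s}2\alpha_j\|z_j\|^2\Big].$$

Write $\rho_j=\alpha_{j+1}(1-\alpha_j)$ and subtract $U_{j-1}=A_j+\alpha_jV_{j-1}(v_{j-1})$:

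$$U_j-U_{j-1}\le-(\alpha_j-\rho_j)V_{j-1}(v_{j-1})-\frac{\beta_s}2\rho_j\alpha_j\|z_j\|^2+\rho_j\langle e_j,z_j\rangle+\frac{2G^2\alpha_{j+1}}{\beta_s}.$$

The weights satisfy $\alpha_{j+1}-\alpha_j=\zeta\alpha_j\alpha_{j+1}$, so $\alpha_j-\rho_j=(1-\zeta)\alpha_j\alpha_{j+1}\ge0$. In particular $\rho_j\le\alpha_j\le\alpha_{j+1}$, which gives $\alpha_j-\rho_j\ge(1-\zeta)\rho_j^2$ and $\rho_j\alpha_j\ge\rho_j^2$. By (11), $V_{j-1}(v_{j-1})\ge\beta_s\|z_j\|^2/2$. For the predictable vectors $x_j=\rho_jz_j$, we conclude that

$$U_j-U_{j-1}\le\langle e_j,x_j\rangle-\frac{(2-\zeta)\beta_s}2\|x_j\|^2+\frac{2G^2\alpha_{j+1}}{\beta_s}.$$

Sum over $s<j\le t$, noting that $\sum_j\alpha_{j+1}\le1+\zeta^{-1}\ln t$. The result follows from (14) and Lemma 1 with $\theta=(2-\zeta)\beta_s/\sigma^2$. ∎

**Corollary 9.** *If $0<d_1<d_2$, then $\mathbb P(\phi(w_{t+1})>d_2)\le\exp(-2d_1\beta_t/\sigma^2)$ for all large $t$. In particular, $w_t\to w^*$ in probability.*

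**Proof.** Choose $y\in(d_1,d_2)$ and $\zeta\in(0,1)$ with $(2-\zeta)(1-\zeta)y>2d_1$. Let $s=\lceil(1-\zeta)t\rceil$. For large $t$ we have $t-s\ge\zeta t/2$ and $\beta_s\ge(1-\zeta)\beta_t$.

The second and fourth terms in Theorem 8 tend to zero. By Lemma 6, the third is at most $(d_2-y)/2$ outside an event of probability $e^{-cs^q}$. So, for large $t$,

$$\mathbb P(\phi(w_{t+1})>d_2)\le\exp\big(-(2-\zeta)(1-\zeta)\beta_ty/\sigma^2\big)+e^{-cs^q}.$$

The first claim follows because $q>p$, and the second then follows from (6). ∎

### 3.4 Concentration of the Dual Average

**Theorem 10.** *For each $\epsilon>0$ there is $c>0$ such that, for all large $t$,*

$$\mathbb P\big(\max\{R_t/t,\ \|\bar g_t-g^*\|,\ \operatorname{res}(w_{t+1})\}\ge\epsilon\big)\le\exp(-ct^q).$$

*Under Assumption 3, the right-hand side can be replaced by $e^{-ct}$.*

**Proof.** We have $\bar g_t-g^*=\bar e_t+\frac1t\sum_{j\le t}(\nabla f(w_j)-g^*)$. By (8), the Cauchy–Schwarz inequality and (3), for each $\epsilon'>0$ there is $C$ with

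$$\max\{\|\bar g_t-g^*\|,\ \operatorname{res}(w_{t+1})\}\le\|\bar e_t\|+\epsilon'+C\sqrt{R_t/t}+\eta R_t/t. \tag{15}$$

Take $\epsilon'=\epsilon/2$. The event in question then forces $\|\bar e_t\|$ or $R_t/t$ to exceed a fixed positive number. Apply (5) and Lemma 6. Under Assumption 3, use Lemma 7 instead, with $y$ a small multiple of $t$. ∎

## 4. Identification of the Manifold

### 4.1 Upper Bounds

We can now prove the main result. Under Assumption 2, Proposition 4 guarantees that its range of $d$ is nonempty.

**Theorem 11 (General Convex Case).** *Let Assumption 1 hold, let $\beta_t=\gamma t^p$, and let $0<d<\Delta$. For all sufficiently large $t$,*

$$\mathbb P(w_j\in\mathcal M\text{ for every }j>t)\ \ge\ 1-\exp\Big(-\frac{2\gamma d}{\sigma^2}\,t^p\Big).$$

*In particular, $\tau$ is almost surely finite and has finite moments of all orders.*

**Proof.** Choose $d<d_1<d_2<\Delta$, so that $\delta(d_2)>0$. If $w_{j+1}\notin\mathcal M$, then $\phi(w_{j+1})>d_2$ or $\operatorname{res}(w_{j+1})\ge\delta(d_2)$. By Corollary 9 and Theorem 10, for large $j$,

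$$\mathbb P(w_{j+1}\notin\mathcal M)\le e^{-2d_1\beta_j/\sigma^2}+e^{-cj^q}\le2e^{-2d_1\beta_j/\sigma^2}.$$

Therefore

$$\mathbb P(\tau>t)\le e^{-2d\beta_t/\sigma^2}\sum_{j\ge t}2e^{-2(d_1-d)\beta_j/\sigma^2}.$$

The last sum tends to zero as $t\to\infty$. ∎

When the margin is positive uniformly over all levels, only the dual average matters and the decay is faster.

**Theorem 12 (Uniform Margin and Strongly Convex Case).** *Let Assumptions 1 and 3 hold, and suppose $\delta:=\min\{1,\delta(\infty)\}>0$. The last condition holds whenever $\Psi$ is strongly convex and Assumption 2 is satisfied. Then there is $c>0$ with $\mathbb P(\tau>t)\le e^{-ct}$ for all large $t$.*

*If (Q) also holds, there are $c,C>0$, independent of $\mathcal M$ and $\delta$, such that*

$$\mathbb P(\tau>t)\le\exp(-c\,\delta^2t)\quad\text{whenever }\ \delta^2t\ge C\,\Gamma_t.$$

**Proof.** If $w_{j+1}\notin\mathcal M$, then $\operatorname{res}(w_{j+1})\ge\delta$. The first claim follows by summing the bound of Theorem 10 over $j\ge t$.

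Under (Q), inequality (15) holds with $\epsilon'=0$. Combine it with (5) and Lemma 7. With probability at least $1-4e^{-y}$,

$$\operatorname{res}(w_{j+1})\le C_1(\sqrt z+z),\qquad z:=(\Gamma_j+y)/j.$$

Take $y=c_1\delta^2j$. Since $\Gamma_j/j$ is nonincreasing, $z\le(C^{-1}+c_1)\delta^2$ for $j\ge t$. For small $c_1$ and large $C$, the bound on the residual is less than $\delta$. Hence

$$\mathbb P(\tau>t)\le4\sum_{j\ge t}e^{-c_1\delta^2j}\le C_2\delta^{-2}e^{-c_1\delta^2t}.$$

Finally, $\delta^{-2}\le t$ and $\ln(C_2t)\le C_3\Gamma_t\le C_3\delta^2t/C$. Enlarging $C$ gives the claim with $c=c_1/2$. ∎

Consider strongly convex $\Psi$ with $\beta_t\equiv0$, under (Q). Identification is then permanent with probability $1-\alpha$ after $O(\delta^{-2}\ln(2/(\delta\alpha)))$ iterations. The dependence on the margin recorded for strongly convex RDA by Dai et al. (2023, Table 1) is $O(\delta^{-4})$.

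### 4.2 Lower Bounds

In this subsection $\Psi=\lambda\|\cdot\|_1$, $h=\frac12\|\cdot\|^2$, $\beta_t=\gamma t^p$ and $\mathcal M=\mathcal M_\pm$. The minimizer is unique, nondegenerate and nonzero, so $\Delta$ is given by (10). The first result shows that $\Delta$ is the correct constant for every such objective with a smooth loss.

**Theorem 13 (Sharpness of the Constant).** *Let $f$ be convex with bounded Lipschitz gradient, and let $\sigma>0$. Let $F(w;\xi)=f(w)+\sigma\langle\xi,w\rangle$, where the coordinates of $\xi$ are independent and each is $N^{-1/2}$ times a sum of $N$ independent uniform signs. Then Assumptions 1 and 2 and inequality (4) hold. For every $d>\Delta$ there is $N$ such that, for all large $t$,*

$$\mathbb P(\tau>t)\ge\exp\Big(-\frac{2\gamma d}{\sigma^2}\,t^p\Big).$$

**Proof.** See Appendix B. ∎

The order $\beta_t$ is also exact for the noise that arises from sampling data.

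**Proposition 14 (Logistic Regression).** *Let $F(w;(x,y))=\ln(1+e^{-y\langle x,w\rangle})$, with $\|x\|\le G$ and $y=\pm1$. Suppose that $\pi:=\mathbb P(yx_iw_i^*\le0)>0$ for some $i\in S$. Then*

$$\liminf_{t\to\infty}\ \beta_t^{-1}\ln\mathbb P(\tau>t)\ge-\frac{|w_i^*|}\lambda\ln\frac1\pi.$$

**Proof.** By symmetry, assume $w_i^*>0$. Let $z_j=-j([\bar g_j]_i+\lambda)$. The soft-thresholding formula for (2) shows that $z_j\le\beta_j[w_{j+1}]_i$, and that $[w_{j+1}]_i>0$ only if $z_j>0$. A sample with $yx_i\le0$ has $[g_j]_i\ge0$, so it gives $z_j\le z_{j-1}-\lambda$.

Fix $\epsilon>0$. By Corollary 9, for large $t$ we have $z_t\le\beta_t(w_i^*+\epsilon)$ with probability at least $1/2$. If the next $m=\lceil\beta_t(w_i^*+\epsilon)/\lambda\rceil$ samples all have $yx_i\le0$, then $w_{t+m+1}\notin\mathcal M_\pm$. Thus $\mathbb P(\tau>t)\ge\pi^m/2$. Let $t\to\infty$ and then $\epsilon\to0$. ∎

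For $p=1/2$, the two kinds of support error in this problem therefore occur on different scales. After time $t$, RDA selects a spurious feature with probability at most $e^{-ct}$, by Theorem 12 applied to $\mathcal M_0$. It loses a true feature, or its sign, with probability $e^{-\Theta(\sqrt t)}$.

## 5. Enhancing the Output of RDA

The slower scale comes from excursions of the last iterate, which averaging suppresses. Averaging destroys structure, but one proximal step restores it. We leave the iteration (2) unchanged and report

$$\hat w_t:=\operatorname{prox}_\Psi(\tilde w_t-\bar g_t),\qquad\tilde w_t:=\frac{\sum_{j\le t}\omega_jw_j}{\sum_{j\le t}\omega_j},\qquad\omega_j:=\frac1{1+\|w_j\|}.$$

This requires no further gradients and no problem constants. Proximal steps from averaged quantities also underlie the methods of Dai et al. (2023) and Qiu et al. (2023).

**Theorem 15.** *Under Assumptions 1, 2 and 3, there is $c>0$ such that, for all large $t$,*

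$$\mathbb P(\hat w_j\in\mathcal M\text{ for every }j\ge t)\ge1-e^{-ct}.$$

*Without Assumption 3, the bound holds with $t^q$ in place of $t$ in the exponent.*

**Proof.** We have $\omega_jr_j\le(1+\|w^*\|)\min(r_j,1)$. If $R_t\le t/2$, at least $t/2$ indices $j\le t$ satisfy $r_j<1$, and for these $\omega_j\ge1/(2+\|w^*\|)$. The Cauchy–Schwarz inequality then gives $\|\tilde w_t-w^*\|\le C\sqrt{R_t/t}$.

The maps $\operatorname{prox}_\Psi$ and $I-\operatorname{prox}_\Psi$ are nonexpansive, and they send $w^*-g^*$ to $w^*$ and $-g^*$ respectively. Since $\tilde w_t-\bar g_t-\hat w_t\in\partial\Psi(\hat w_t)$, it follows that

$$\max\{\|\hat w_t-w^*\|,\ \operatorname{res}(\hat w_t)\}\le\|\tilde w_t-w^*\|+\|\bar g_t-g^*\|.$$

By (9), $\hat w_t\in\mathcal M$ once $R_t/t$ and $\|\bar g_t-g^*\|$ are below a fixed positive number. Apply Theorem 10 at each $j\ge t$ and sum. ∎

No method can improve the order $t$ in general. Let $P$ be the law of $\xi$, and let $P'\le KP$ be another law whose optimal manifold $\mathcal M'$ is disjoint from $\mathcal M$. Suppose an estimator based on $t$ samples lies in $\mathcal M'$ with probability at least $1/2$ under $P'$. Then it misses $\mathcal M$ with probability at least $K^{-t}/2$ under $P$.

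For an example, adapted from Appendix D of Lee and Wright, take $F(w;\xi)=\xi w$ and $\Psi(w)=|w|+w^2/2$. Let $P$ and $P'$ be uniform on $[-2,2]$ and $[1,2]$. Then $K=4$, $\mathcal M=\{0\}$ and $\mathcal M'=(-\infty,0)$. The order $t$ in Theorems 12 and 15 is thus optimal.

## 6. Conclusion

Unmodified RDA reaches the optimal manifold and stays there almost surely. The tail of its last miss decays on the scale $\beta_t$, with a best possible constant given by the barrier $\Delta$. Under Assumption 3, a uniform margin or one extra proximal step raises the scale to $t$.

Two questions are left open here. The constant $2\Delta/\sigma^2$ is optimal over noise laws satisfying (4), but a particular law may have a larger exponent, which we have not computed. We also do not know whether Assumption 3 can be removed from the bounds of the form $e^{-ct}$.

## Appendix A. Proof of Lemma 7

**Step 1: the iterates are rarely far from $w^*$.** For $\rho\ge r_1$, let $N_t$ be the number of $j\le t$ with $r_j>\rho$. We show that $\rho$ and $C$ can be chosen so that, with probability at least $1-e^{-y}$,

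$$N_t+\beta_t\|w_{t+1}-w_1\|\le C(\Gamma_t+y). \tag{16}$$

In case (a), the inequality $Q_t(w_{t+1})\le Q_t(w_1)$ gives $\Psi(w_{t+1})\le\Psi(w_1)+G\|w_{t+1}-w_1\|$. The iterates therefore lie in a fixed ball. For large $\rho$ we have $N_t=0$, and (16) holds surely.

In case (b), $w_1=0$ and $\Psi$ is the support function of the set $K=\partial\Psi(0)$, which contains $0$. Let $a_1=0$, and let $a_{j+1}$ be the projection of $-\bar g_j$ onto $K$. By Moreau's decomposition,

$$\beta_jw_{j+1}=-j(\bar g_j+a_{j+1}),\qquad a_j\in\partial\Psi(w_j),\qquad\|a_j\|\le G.$$

Since $a_j\in K$, the projection property gives

$$\beta_j\|w_{j+1}\|\le j\|\bar g_j+a_j\|=\|\beta_{j-1}w_j-g_j-a_j\|. \tag{17}$$

By (6), there are $\kappa,\rho_0>0$ such that $\phi(w)-\phi(0)\ge\kappa\|w\|$ for $\|w\|\ge\rho_0$. Define

$$H(w):=\chi(\|w\|),\qquad\chi(r):=\int_0^r\min\{(u-\rho_0)_+,1\}\,du.$$

The function $H$ is the Moreau envelope of the distance to the ball of radius $\rho_0$, so $\nabla H$ is 1-Lipschitz. As $\chi$ is convex with $\chi(0)=0$, the map $\beta\mapsto\beta\chi(r/\beta)$ is nonincreasing. Together with (17) and the monotonicity of $\chi$, this yields

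$$\beta_jH(w_{j+1})\le\beta_{j-1}H\Big(w_j-\frac{g_j+a_j}{\beta_{j-1}}\Big)\le\beta_{j-1}H(w_j)-\langle\nabla H(w_j),g_j+a_j\rangle+\frac{2G^2}{\beta_{j-1}}.$$

Let $x_j=-\nabla H(w_j)$, so that $\|x_j\|\le1$. The vector $\nabla H(w_j)$ is a nonnegative multiple of $w_j$ and vanishes when $\|w_j\|\le\rho_0$. By convexity, $\langle\nabla f(w_j)+a_j,w_j\rangle\ge\phi(w_j)-\phi(0)$. Hence $\langle\nabla H(w_j),\nabla f(w_j)+a_j\rangle\ge\kappa\|x_j\|$. Summing over $j$ gives

$$\beta_tH(w_{t+1})+\kappa\sum_{j\le t}\|x_j\|\le C\Gamma_t+\sum_{j\le t}\langle e_j,x_j\rangle.$$

By Lemma 1 with $\theta=\kappa/\sigma^2$, the last sum is at most $\frac\kappa2\sum_j\|x_j\|+\sigma^2y/\kappa$ with probability at least $1-e^{-y}$. Now $H(w)\ge\|w\|-\rho_0-1$, and $\|x_j\|=1$ when $\|w_j\|\ge\rho_0+1$. This proves (16) with $\rho=\rho_0+1+\|w^*\|$.

**Step 2: the remaining iterates.** Let $J=\{j\le t:\ r_j\le\rho\}$, which contains $1$. Consider consecutive elements $i<k$ of $J$. If $k=i+1$, then (12) gives

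$$V_{k-1}(w^*)-V_{i-1}(w^*)\le-\phi(w_k)+b_ih(w^*)+\langle e_i,w^*-w_i\rangle+\frac{2G^2}{\beta_{i-1}}. \tag{18}$$

When $\beta_t\equiv0$ and $\Psi$ has modulus $\nu$, the function $Q_{i-1}$ is $\nu(i-1)$-strongly convex. The proof of (12) then gives (18) with last term $2G^2/(\nu(i-1))$ for $i\ge2$, and $4G\rho$ for $i=1$. In every case, these last terms sum to at most $C\Gamma_t$.

If $k>i+1$, we use $Q_{i-1}(w_i)\le Q_{i-1}(w_k)$ and $-g^*\in\partial\Psi(w^*)$ to obtain

$$V_{k-1}(w^*)-V_{i-1}(w^*)\le\sum_{j=i}^{k-1}\big[\ell_j(w^*)-\ell_j(w_k)\big]\le\sum_{j=i}^{k-1}\big[2G\rho+b_jh(w^*)\big]. \tag{19}$$

The lengths $k-i$ of these longer gaps add up to at most $2N_t$. At most $N_t+1$ indices $i\in J$ have $i+1\notin J$, and each of them satisfies $|\langle e_i,w^*-w_i\rangle|\le2G\rho$. Add (18) and (19) over all consecutive pairs, and use $V_j\ge0$ and $V_0(w^*)=\beta_0h(w^*)$:

$$\sum_{k:\ k-1,\,k\in J}\phi(w_k)\le C(\Gamma_t+N_t)+M,\qquad M:=\sum_{i\in J}\langle e_i,w^*-w_i\rangle.$$

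The left-hand sum omits at most $N_t+1$ elements of $J$. Let $X=\sum_{j\in J}r_j^2$. Applying (7) with $\epsilon/2$, we find

$$X\le\epsilon t/2+C(\Gamma_t+N_t)+C_1M.$$

Apply Lemma 1 to $x_i=(w^*-w_i)\mathbf 1\{r_i\le\rho\}$ with $\theta=1/(C_1\sigma^2)$. It shows that $C_1M\le X/2+C_1^2\sigma^2y$ with probability at least $1-e^{-y}$. On that event, $X\le\epsilon t+C(\Gamma_t+N_t+y)$.

Since $R_t\le X+N_t+\beta_t\|w_{t+1}-w_1\|$, the lemma follows from (16). The number $\epsilon$ entered only through (7), so it can be zero under (Q). ∎

## Appendix B. Proof of Theorem 13

The gradients are bounded and unbiased, and (4) follows from $\cosh u\le e^{u^2/2}$. Assumption 2 was noted in Section 2.3.

Identify $\mathcal M_0$ with $\mathbb R^S$, and change signs so that $\mathcal M_\pm$ is its open positive orthant. On $\mathbb R^S$, define $\psi(x)=f(x)+\lambda\sum_{i\in S}x_i$. This function is convex, has a bounded Lipschitz gradient, and equals $\phi$ on the closed orthant. Its unique minimizer is therefore $w^*$, and $\psi(w^*)=0$.

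**Step 1: an exit path.** Since $d>\Delta$, there is a point $\bar x$ outside the closed orthant with $\psi(\bar x)<d$. The gradient flow $\dot z=-\nabla\psi(z)$, $z(0)=\bar x$, converges to $w^*$. For $T>1$, let the path $x(\cdot)$ move linearly from $w^*$ to $z(T-1)$ on $[0,1]$, and set $x(s)=z(T-s)$ on $[1,T]$.

Put $u=\dot x+\nabla\psi(x)$, which is bounded and piecewise continuous. On $[1,T]$ we have $u=2\nabla\psi(x)=2\dot x$, so

$$\int_1^T\|u\|^2\,ds=4\int_1^T\langle\nabla\psi(x),\dot x\rangle\,ds\le4\psi(\bar x).$$

On $[0,1]$, $u$ tends uniformly to zero as $T\to\infty$. We can thus fix $T$, and then $N>\|u\|_\infty^2/\sigma^2$ and $d'<d$, such that

$$\Big(1+\frac{\|u\|_\infty^2}{N\sigma^2}\Big)\int_0^T\|u\|^2\,ds<4d'. \tag{20}$$

**Step 2: a change of measure.** Let $m=\lfloor T\beta_t\rfloor$ and $u_k=u(k/\beta_t)$. Define $\tilde{\mathbb P}$ by keeping all signs independent and, for $1\le k\le m$ and $i\in S$, giving the signs that form $[\xi_{t+k}]_i$ the mean $-[u_k]_i/(\sigma\sqrt N)$. All other signs stay uniform. Then $\sigma[\xi_{t+k}]_S$ has mean $-u_k$.

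A sign with mean $a$ has relative entropy $\sum_{l\ge1}a^{2l}/(2l(2l-1))\le\frac12a^2(1+a^2)$ with respect to a uniform sign. By (20) and the convergence of Riemann sums, for large $t$,

$$\operatorname{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)\le\Big(1+\frac{\|u\|_\infty^2}{N\sigma^2}\Big)\sum_{k\le m}\frac{\|u_k\|^2}{2\sigma^2}\le\frac{2d'\beta_t}{\sigma^2}. \tag{21}$$

**Step 3: exit is likely under $\tilde{\mathbb P}$.** Define $X_0=[w_{t+1}]_S$ and

$$\beta_{t+k}X_k=\beta_{t+k-1}X_{k-1}-\nabla\psi(X_{k-1})-\sigma[\xi_{t+k}]_S\qquad(1\le k\le m).$$

On the event $\{\tau\le t\}$, the optimality condition of (2) reads $\beta_jw_{j+1}=-j([\bar g_j]_S+\lambda\mathbf 1)$ for all $j\ge t$. Taking differences shows that $X_k=w_{t+k+1}$ on this event. In particular, $X_m\in\mathcal M_\pm$ there.

Summing the recursion gives

$$\frac{\beta_{t+k}}{\beta_t}X_k=X_0+\frac1{\beta_t}\sum_{l\le k}\big(u_l-\nabla\psi(X_{l-1})\big)-\frac1{\beta_t}\sum_{l\le k}\big(\sigma[\xi_{t+l}]_S+u_l\big).$$

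The law of $X_0$ is the same under both measures, so $X_0\to w^*$ in probability by Corollary 9. By Kolmogorov's maximal inequality, the last term tends to zero in $\tilde{\mathbb P}$-probability, uniformly in $k\le m$. The middle term is bounded, and $\beta_{t+m}/\beta_t\to1$. Therefore

$$X_k=w^*+\frac1{\beta_t}\sum_{l\le k}\big(u_l-\nabla\psi(X_{l-1})\big)+E_k,$$

where $\max_{k\le m}\|E_k\|\to0$ in $\tilde{\mathbb P}$-probability. The points $x(k/\beta_t)$ satisfy the same equation with a deterministic error that tends uniformly to zero.

Since $\nabla\psi$ is Lipschitz and $m/\beta_t\le T$, the discrete Gronwall inequality gives $X_m\to x(T)=\bar x$ in $\tilde{\mathbb P}$-probability. As $\bar x$ lies outside the closed orthant, $\tilde{\mathbb P}(\tau>t)\to1$.

**Step 4: conclusion.** For any event $E$, the data-processing inequality for relative entropy gives

$$\tilde{\mathbb P}(E)\ln\frac1{\mathbb P(E)}\le\operatorname{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)+\ln2.$$

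Take $E=\{\tau>t\}$. By (21) and Step 3, $\ln(1/\mathbb P(\tau>t))\le(1+o(1))\,2d'\beta_t/\sigma^2$. Since $d'<d$, the theorem follows. ∎

## References

- W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. In *ICML*, 2024. arXiv:2406.09241.
- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6:1–8, 1956.
- Y. Dai, G. Wang, F. E. Curtis, and D. P. Robinson. A variance-reduced and stabilized proximal stochastic gradient method with support identification guarantees for structured optimization. In *AISTATS*, 2023. arXiv:2302.06790.
- D. Drusvyatskiy and A. S. Lewis. Optimality, identifiability, and sensitivity. *Mathematical Programming*, 147:467–498, 2014.
- J. C. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. *Annals of Statistics*, 49:21–48, 2021.
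- P. Dupuis and H. J. Kushner. Stochastic approximation and large deviations: upper bounds and w.p.1 convergence. *SIAM Journal on Control and Optimization*, 27:1108–1135, 1989.
- M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.
- W. L. Hare and A. S. Lewis. Identifying active constraints via partial smoothness and prox-regularity. *Journal of Convex Analysis*, 11:251–266, 2004.
- N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. In *COLT*, 2019.
- Z.-S. Huang and C.-P. Lee. Training structured neural networks through manifold identification and variance reduction. In *ICLR*, 2022. arXiv:2112.02612.
- S. Lee and S. J. Wright. Manifold identification in dual averaging for regularized stochastic online learning. *Journal of Machine Learning Research*, 13:1705–1744, 2012.
- A. S. Lewis. Active sets, nonsmoothness, and sensitivity. *SIAM Journal on Optimization*, 13:702–725, 2003.
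- Z. Liu and Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. In *ICLR*, 2024. arXiv:2312.08531.
- Y. Nesterov. Primal-dual subgradient methods for convex problems. *Mathematical Programming*, 120:221–259, 2009.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22:1679–1706, 1994.
- C. Poon, J. Liang, and C.-B. Schönlieb. Local convergence properties of SAGA/Prox-SVRG and acceleration. In *ICML*, 2018.
- J. Qiu, L. Jiang, and A. Milzarek. A normal map-based proximal stochastic gradient method: convergence and identification properties. arXiv:2305.05828, 2023.
- A. Shapiro and T. Homem-de-Mello. On the rate of convergence of optimal solutions of Monte Carlo approximations of stochastic programs. *SIAM Journal on Optimization*, 11:70–86, 2000.
- Y. Sun, H. Jeong, J. Nutini, and M. Schmidt. Are we there yet? Manifold identification of gradient-related proximal methods. In *AISTATS*, PMLR 89:1110–1119, 2019.
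- L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *Journal of Machine Learning Research*, 11:2543–2596, 2010.
- M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.
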